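# Computational Efficiency of Data Augmentation Consistency Regularization: From Weak Learning to Bayes Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation consistency (DAC) regularization is known to need fewer samples than empirical risk minimization on augmented data (DA-ERM) in linear regression. For classification, its guarantees concern exact solutions of nonconvex problems. We show that consistency can be enforced in polynomial time, and that it yields a superpolynomial computational advantage.

Our main result holds for every concept class, every feature distribution and every pattern of label noise. Given a weak learner and one class-preserving augmentation per sample, any classifier can be made almost consistent, with risk essentially no larger than its DA-ERM risk. When the augmentation expands, this boosts weak learners to the Bayes classifier, past the noise-rate barrier for boosting.

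In particular, halfspaces under Massart noise of rate $\eta$ can be learned to optimal error on any distribution, provided that each class expands and both labels have frequency above $\eta$. Under the subexponential learning-with-errors assumption, this threshold is sharp. Under the same assumption, DA-ERM and every other polynomial-time method that pools the augmented samples can incur constant excess risk on problems that consistency solves.

## 1 Introduction

An augmented sample can be used in two ways. DA-ERM adds it to the training set with the label of its source. DAC asks the model to make the same prediction on the two points. The information available to DAC alone is therefore the *pairing* between a sample and its augmentation.

Dong [1, Chapter 4], building on [2], asks whether DAC is intrinsically more efficient than DA-ERM when no unlabeled data are available. For linear regression, that work identifies a gap in variance between the two methods. For classification with expansion-based augmentations, it follows [3, 4] and bounds the risk of an exact minimizer over the consistent classifiers. It gives no algorithm for finding this minimizer, and no lower bound for DA-ERM in that setting.

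With noisy labels, computation is the main obstacle. Under Massart noise, each label is flipped with an unknown, input-dependent probability of at most $\eta<1/2$. Halfspaces can then be learned to error $\eta+\epsilon$ in polynomial time [5, 6]. The Bayes error may be far smaller. Polynomially many samples suffice to approach it, but doing so is computationally hard [7]. Black-box boosting also stops at the noise rate [8, 9]. This leads to the following question:

> *Can consistency be enforced efficiently, and does it solve problems that are intractable for DA-ERM?*

We answer both parts affirmatively. Our **main contributions** are:

- **Efficient consistency for every class.** With polynomially many calls to a weak learner, we turn any classifier into an almost consistent one, at an arbitrarily small cost over its DA-ERM risk (Theorem 1). No expansion is needed.
- **From weak learning to Bayes optimality.** Under expansion, the algorithm recovers the Bayes classifier (Theorem 2). With two expanding classes and balanced labels, every class that is weakly learnable under Massart noise becomes learnable to optimal error (Corollary 3). We also treat Tsybakov noise (Corollary 4) and $K$ classes (Theorem 5).
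- **A superpolynomial separation from DA-ERM.** Under a standard lattice assumption, polynomial-time learners that discard the pairing have constant excess risk. This holds even for label-invariant augmentations that preserve the data distribution (Theorem 6).
- **A sharp threshold.** For halfspaces with two expanding classes, the problem changes from hard to easy when the frequency of the rarer label crosses $\eta$ (Corollary 3 and Theorem 7).

Section 3 sets up the problem. Sections 4 and 5 give the algorithm and its consequences, and Section 6 gives the lower bounds. The remaining proofs are in the appendices.

## 2 Related Work

**Statistical theory of augmentation.** The sample complexity of augmentation has been studied for transformation groups [10, 11] and for regularization on augmentation graphs [12]. The expansion analyses in [1–4] assume that the consistency objective has been optimized.

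**Efficient learning from paired views.** Efficient co-training is known under conditional independence of the views [13], and for margin halfspaces under weak dependence [14]. Balcan, Blum and Yang [15] introduced expansion for co-training, using base learners that learn from positive examples and make no confident errors. Self-training has been analyzed for structured mixtures [16]. These works aim to save labels. We use a noisy label for every pair, and in return allow arbitrary distributions and ordinary weak learners.

**Learning with label noise.** Distribution-free algorithms for Massart halfspaces guarantee error $\eta+\epsilon$ [5, 6, 17]. Optimal error is attainable for structured marginals, such as log-concave ones [18]. Halfspaces robust to $\ell_p$ perturbations can be learned under uniform label noise [19]. To our knowledge, no earlier algorithm reaches the Bayes error under Massart noise from expansion and weak learnability.

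**Techniques.** Boosting with a sigmoid cost over convex combinations goes back to Mason et al. [20]. Diakonikolas et al. [18] exploit the fact that a sigmoid weights points near the decision boundary independently of their labels. Interpolation between examples is the idea behind mixup [21]. We combine these ideas by interpolating scores along each augmentation pair. Our lower bounds start from two hardness results in [7], and Appendix C adapts the rejection sampling used there.

## 3 Problem Setup

**Notation.** We set $\operatorname{sgn}(0)=1$ and $u_+=\max\{u,0\}$. Running time counts arithmetic operations and evaluations of the supplied hypotheses.

**Definition 1 (Class-preserving augmentation).** The learner receives i.i.d. triples $(x,x',y)\in\mathcal X\times\mathcal X\times\{\pm1\}$, where the augmentation $x'$ is independent of $y$ given $x$. The augmentation is *class-preserving* if there are $h^*:\mathcal X\to\{\pm1\}$ and $m:\mathcal X\to[0,1]$ such that, almost surely,
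$$\mathbb E[y\mid x]=m(x)h^*(x),\qquad h^*(x')=h^*(x).$$

We assume this throughout. Thus $h^*$ is a Bayes classifier, and $\eta$-Massart noise means $m\ge1-2\eta$. The label-invariant augmentations of [1], which preserve the whole conditional law of $y$, are a special case. The learner has no unlabeled data and cannot apply or compose the augmentation itself.

For $h:\mathcal X\to\{\pm1\}$, the risk and the population DA-ERM risk are
$$L(h)=\mathbb P[h(x)\ne y],\qquad L^{da}(h)=\tfrac12\mathbb P[h(x)\ne y]+\tfrac12\mathbb P[h(x')\ne y].$$
The inconsistency and its weighted version are
$$\tau(h)=\mathbb P[h(x)\ne h(x')],\qquad \tau_m(h)=\mathbb E\big[m(x)\mathbf 1\{h(x)\ne h(x')\}\big].$$
The excess risk $L(h)-L(h^*)$ is at most $\mathbb P[h(x)\ne h^*(x)]$.

**Definition 2 (Expansion).** Let $\mathcal X$ be partitioned into unknown *clusters* of positive probability, on each of which $h^*$ is constant. Let $\mathcal C$ be the set of classifiers that are constant on every cluster. The augmentation is *$\phi$-expanding*, for $\phi\in(0,1]$, if every classifier $h$ satisfies
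$$\min_{c\in\mathcal C}\mathbb P[h(x)\ne c(x)]\le\tau(h)/\phi .$$

This is the bound on the minority set through which expansion enters [1, 3, 4], stated for a random augmentation. We say that *each class expands* when the clusters are the classes of $h^*$.

**Definition 3 (Weak learners).** A *reweighting* is the law $D$ of a pair $(z,y)$ obtained as follows. A randomized rule, which sees $(x,x')$ but not $y$, either rejects the triple or selects $z\in\{x,x'\}$. We condition on acceptance.

A *weak learner with edge* $\gamma\in(0,1]$ takes samples from any reweighting $D$ and parameters $\nu,\delta>0$. With probability $1-\delta$, it returns $g:\mathcal X\to[-1,1]$ such that
$$\mathbb E_D[yg(z)]\ge\gamma\,\mathbb E_D[yh^*(z)]-\nu. \tag{1}$$
A *base learner with error* $\lambda<1/2$ returns instead a classifier with $\mathbb P_D[g(z)\ne y]\le\lambda$. It is a weak learner with edge $1-2\lambda$.

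Every reweighting of an $\eta$-Massart problem is $\eta$-Massart with the same $h^*$. Hence any distribution-free weak learner for Massart noise is a base learner. It never sees a pair.

## 4 Enforcing Consistency with a Weak Learner

Let $\rho=\gamma/2$, and define the sigmoid
$$\sigma(u)=\operatorname{sgn}(u)\Big(1-(1-|u|/\rho)_+^2\Big),\qquad \sigma'(u)=\frac2\rho\,(1-|u|/\rho)_+ .$$
Let $U$ be uniform on $[0,1]$ and independent of the triple. For a score $F:\mathcal X\to[-1,1]$, write
$$F_U=(1-U)F(x)+UF(x').$$
Only scores are interpolated, so $\mathcal X$ needs no linear structure. We apply Frank–Wolfe steps to the objective
$$\Psi(F)=\mathbb E[y\,\sigma(F_U)].$$

**Algorithm 1 (Consistency boosting).** *Input:* a classifier $h_0$, a weak learner with edge $\gamma$, and $\xi\in(0,1]$. Set $F=h_0$ and $s=\gamma^3\xi/256$. Repeat the following steps with fresh samples.

1. Estimate $Z=\mathbb E[\sigma'(F_U)]$ within $\xi/4$. If the estimate is at most $3\xi/4$, return $\operatorname{sgn}F$.
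2. Define the reweighting $D_F$: accept $(x,x',y,U)$ with probability $\rho\sigma'(F_U)/2$, and select $x'$ with probability $U$ and $x$ otherwise. Call the weak learner on $D_F$ with $\nu=\gamma^2\xi/32$, obtaining $g$.
3. Estimate $G=\mathbb E[\sigma'(F_U)\,y\,(g_U-F_U)]$ within $\gamma\xi/8$. If the estimate is at most $\gamma\xi/4$, return $\operatorname{sgn}F$.
4. Set $F\leftarrow(1-s)F+sg$.

**Theorem 1 (Efficient consistency).** *For any class-preserving augmentation and any $h_0$, with probability at least $1-\delta$, Algorithm 1 stops within $T=O(\gamma^{-4}\xi^{-2})$ rounds and returns $h$ with*
$$\tau_m(h)\le\xi,\qquad L(h)\le L^{da}(h_0)+\tfrac32\xi .$$
*If a call to the weak learner uses $n_0$ samples, each round uses $O\big(n_0/(\gamma\xi)+\gamma^{-4}\xi^{-2}\log(T/\delta)\big)$ triples. The work outside these calls is polynomial in $T$ and the number of triples.*

Under Massart noise, the first bound gives $\tau(h)\le\xi/(1-2\eta)$.

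**Remark 1 (What the pairing provides).** Boosting weights that depend on the label can amplify the noise until the weak learner fails. Sigmoid weights do not depend on the label, but they give no weight to a confident mistake. Interpolation repairs this defect. If the two ends of a pair receive opposite predictions, the interpolated score crosses zero, however confident the predictions are. Every inconsistent pair therefore remains visible to the weak learner.

*Proof of Theorem 1.* Run each estimate and each call with failure probability $\delta/(4T)$, and work on the event that all of them succeed. The analysis tracks
$$W=\mathbb E[m(x)\sigma'(F_U)],\qquad\text{where}\qquad W\le Z\le 4/\gamma .$$
We repeatedly use $\mathbb E[y\mid x,x',U]=m(x)h^*(x)$.

**Small $W$ implies consistency.** Let $h=\operatorname{sgn}F$. The function $\sigma$ is concave on $[0,1]$, with $\sigma(0)=0$ and $\sigma(1)=1$, so $\sigma(u)\ge u$ there. If $h(x)\ne h(x')$, the two scores are $a\ge0$ and $-b<0$ in some order, and
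$$\mathbb E_U[\sigma'(F_U)]=\frac{\sigma(a)+\sigma(b)}{a+b}\ge1 .$$
Consequently,
$$\tau_m(h)\le W. \tag{2}$$

If $h(x)=h(x')$, then $\operatorname{sgn}F_U=h(x)$. Moreover, for every $u$,
$$|\operatorname{sgn}u-\sigma(u)|=(1-|u|/\rho)_+^2\le\rho\sigma'(u)/2.$$
It follows that
$$|h(x)-\sigma(F_U)|\le2\cdot\mathbf 1\{h(x)\ne h(x')\}+\rho\sigma'(F_U)/2 .$$
Multiplying by $m(x)$, taking expectations and using (2), we obtain
$$1-2L(h)=\mathbb E[yh(x)]\ge\Psi(F)-3W. \tag{3}$$

**Large $W$ gives an ascent direction.** By the construction of $D_F$, every $f:\mathcal X\to[-1,1]$ satisfies
$$Z\,\mathbb E_{D_F}[yf(z)]=\mathbb E[\sigma'(F_U)\,y\,f_U].$$
For $f=h^*$, class preservation gives $f_U=h^*(x)$, so the right side equals $W$. Thus (1) yields
$$\mathbb E[\sigma'(F_U)\,y\,g_U]\ge\gamma W-\nu Z.$$
Since $\sigma'$ vanishes outside $[-\rho,\rho]$,
$$\mathbb E[\sigma'(F_U)\,y\,F_U]=\mathbb E[\sigma'(F_U)\,m(x)h^*(x)F_U]\le\rho W .$$
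Subtracting, and using $\rho=\gamma/2$ and $\nu Z\le\gamma\xi/8$, we get
$$G\ge\gamma W/2-\gamma\xi/8. \tag{4}$$

**Termination.** An update occurs only if $G\ge\gamma\xi/8$. The derivative $\sigma'$ is $(2/\rho^2)$-Lipschitz, and $|g_U-F_U|\le2$. Taylor's inequality gives
$$\Psi\big((1-s)F+sg\big)-\Psi(F)\ge sG-\frac{16s^2}{\gamma^2}\ge\frac{\gamma^4\xi^2}{4096}.$$
As $|\Psi|\le1$, there are at most $8192\,\gamma^{-4}\xi^{-2}$ updates.

**The output.** If the algorithm stops in Step 1, then $W\le Z\le\xi$. If it stops in Step 3, then $G\le3\gamma\xi/8$, and (4) again gives $W\le\xi$.

Since $h_0$ takes values $\pm1$ and $\sigma$ is odd,
$$\mathbb E_U[\sigma((h_0)_U)]=\tfrac12\big(h_0(x)+h_0(x')\big).$$
Hence the final score satisfies $\Psi(F)\ge\Psi(h_0)=1-2L^{da}(h_0)$. Both guarantees now follow from (2) and (3).

Finally, Step 2 is reached only if $Z\ge\xi/2$, so its acceptance probability is at least $\gamma\xi/8$. The variables averaged in Steps 1 and 3 are bounded by $8/\gamma$. The Chernoff and Hoeffding inequalities give the sample bound. ∎

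**Remark 2 (Stationary points are consistent).** Suppose that a convex class of $[-1,1]$-valued scores contains some $F^*$ with $h^*F^*\ge\gamma$ at both $x$ and $x'$, almost surely. The computation behind (4) shows that the derivative of $\Psi$ at $F$ in the direction $F^*-F$ is at least $\gamma\tau_m(\operatorname{sgn}F)/2$. Every first-order stationary point of $\Psi$ over the class thus has $\tau_m(\operatorname{sgn}F)=0$.

## 5 Bayes Optimality under Expansion

Under expansion, a consistent classifier is close to some labeling of the clusters. The risk bound in Theorem 1 determines which one.

**Theorem 2 (Recovery of the Bayes classifier).** *Let the augmentation be $\phi$-expanding, and suppose that*
$$L^{da}(h_0)\le L(c)-\beta\qquad\text{for all }c\in\mathcal C\setminus\{h^*\}. \tag{5}$$
*Let $0<\epsilon\le\beta/2$, and let $t\in(0,1]$ satisfy $\mathbb P[m(x)<t]\le\phi\epsilon/2$. With $\xi=t\phi\epsilon/2$, the output of Algorithm 1 satisfies $\mathbb P[h(x)\ne h^*(x)]\le\epsilon$ with probability at least $1-\delta$.*

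When each class expands, $\mathcal C$ consists of $\pm h^*$ and the two constants. Since $L(-h^*)\ge1/2$, condition (5) then only asks that $h_0$ beat the constant predictors.

*Proof of Theorem 2.* By Theorem 1,
$$\tau(h)\le\mathbb P[m(x)<t]+\tau_m(h)/t\le\phi\epsilon .$$
Expansion gives $c\in\mathcal C$ with $\mathbb P[h(x)\ne c(x)]\le\epsilon$. Since $\xi\le\beta/4$,
$$L(c)\le L(h)+\epsilon\le L^{da}(h_0)+\tfrac32\xi+\epsilon<L^{da}(h_0)+\beta .$$
By (5), $c=h^*$. ∎

### 5.1 Massart Noise

**Corollary 3 (Weak learning implies optimal learning).** *Assume $\eta$-Massart noise and $\phi$-expansion.*

*(i) Suppose that a base learner has error $\lambda$, and that $L(c)\ge\lambda+\beta$ for all $c\in\mathcal C\setminus\{h^*\}$. Then $h^*$ can be recovered to error $\epsilon$ with probability $1-\delta$. The time is polynomial in the cost of the base learner and in $1/\beta$, $1/(1-2\lambda)$, $1/(1-2\eta)$, $1/\phi$, $1/\epsilon$ and $\log(1/\delta)$.*

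*(ii) If each class expands, the condition in (i) holds whenever both labels have probability at least $\lambda+\beta$. For balanced labels, any $\lambda<1/2$ suffices.*

*(iii) Let $h^*$ be a halfspace in $\mathbb R^d$, with an arbitrary feature distribution. If each class expands and both labels have probability at least $\eta+\beta$, then $h^*$ can be recovered to error $\epsilon$ in time $\operatorname{poly}(d,1/\beta,1/\phi,1/\epsilon,\log(1/\delta))$.*

*Proof.* For (i), obtain $h_0$ by running the base learner on the reweighting that selects $x$ or $x'$ with equal probability. Then $L^{da}(h_0)\le\lambda$. Apply Theorem 2 with $\gamma=1-2\lambda$, $t=1-2\eta$ and accuracy $\min\{\epsilon,\beta/2\}$.

For (ii), the risks of the constants are the label probabilities, and $L(-h^*)\ge1/2\ge\lambda+\beta$.

For (iii), we use the following result. For every $\epsilon'>0$, halfspaces under $\eta$-Massart noise can be learned to error $\eta+\epsilon'$ on any distribution in time $\operatorname{poly}(d,1/\epsilon')$. This was proved in [5] with an additional dependence on the bit length, which was removed in [6]. Apply (i) and (ii) with $\lambda=\eta+\beta/2$ and gap $\beta/2$. Both $1-2\lambda$ and $1-2\eta$ are at least $\beta$. ∎

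### 5.2 Beyond Bounded Noise

Theorem 2 also allows flip probabilities arbitrarily close to $1/2$.

**Corollary 4 (Margin halfspaces under Tsybakov noise).** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $h^*=\operatorname{sgn}\langle w^*,\cdot\rangle$. Assume that $\|w^*\|=1$ and $|\langle w^*,x\rangle|,|\langle w^*,x'\rangle|\ge\gamma$ almost surely. Suppose that the labels are balanced, each class is $\phi$-expanding, and $\mathbb P[m(x)<t]\le Ct^a$ for all $t>0$ and fixed $C,a>0$. Then $h^*$ can be recovered to error $\epsilon$ in polynomial time from $\operatorname{poly}(1/\gamma,1/\phi,1/\epsilon,\log(1/\delta))$ triples.*

*Proof.* For a reweighting $D$, let $v=\mathbb E_D[yz]$. An empirical mean $\hat v$ of $O(\nu^{-2}\log(2/\delta))$ samples is within $\nu/2$ of $v$. The function $g(z)=\langle\hat v/\|\hat v\|,z\rangle$, taken to be zero if $\hat v=0$, satisfies
$$\mathbb E_D[yg(z)]\ge\|v\|-\nu\ge\langle w^*,v\rangle-\nu\ge\gamma\,\mathbb E_D[yh^*(z)]-\nu .$$
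This is a weak learner with edge $\gamma$.

The noise condition gives $\mathbb E[m]\ge m_0:=\frac12(2C)^{-1/a}$. On the reweighting that selects $x$ or $x'$ with equal probability, we can therefore obtain $g$ with correlation at least $3\gamma m_0/4$.

Now $g$ is the average of $\operatorname{sgn}(g-\theta)$ over $\theta\in[-1,1]$. Choosing $\theta$ by empirical risk minimization gives $h_0$ with $L^{da}(h_0)\le1/2-\gamma m_0/4$. Theorem 2 applies with $\beta=\gamma m_0/4$ and $t=(\phi\epsilon/2C)^{1/a}$, after decreasing $\epsilon$ to $\beta/2$ if necessary. ∎

### 5.3 Multi-class Classification

Now let $y$ and $h^*$ take values in $\{1,\dots,K\}$, with $\mathbb P[y\ne h^*(x)\mid x]\le\eta<1/2$ and $h^*(x')=h^*(x)$. Reweightings and base learners are defined as before. In Definition 2, the clusters are the $K$ classes and $h$ remains binary.

**Theorem 5 (Multi-class recovery; proof in Appendix A).** *Suppose that each class is $\phi$-expanding and that the class probabilities differ by a factor of at most $\kappa$. Suppose also that a base learner has error $\lambda$, where*
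$$\lambda+4\beta\le\min\Big\{\frac13,\ \frac{1-\eta}{1+\kappa}\Big\}$$
*for some $\beta>0$. Then $h^*$ can be recovered to error $\epsilon$ with probability $1-\delta$. The time is polynomial in the cost of the base learner and in $K$, $1/\beta$, $1/(1-2\eta)$, $1/\phi$, $1/\epsilon$ and $\log(1/\delta)$.*

The accuracy required of the base learner depends on neither $K$ nor $\phi$.

## 6 Separation from DA-ERM

We use the assumption of [7].

**Assumption 1 (Subexponential LWE).** Fix a sufficiently large constant $C$. For all constants $a\in(0,1)$ and $k$, consider decision learning with errors in dimension $n$, with modulus at most $n^k$, discrete Gaussian noise of scale $C\sqrt n$, and $2^{O(n^a)}$ samples. It cannot be solved in time $2^{O(n^a)}$ with advantage $2^{-O(n^a)}$.

We need two of its consequences, both from [7].

- **(H1)** For every sufficiently small constant $\eta>0$, there is $c_0>0$ such that no polynomial-time algorithm learns $\eta$-Massart halfspaces to excess risk $c_0$. This holds even if it may output any efficiently evaluable hypothesis.
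- **(H2)** Fix $b>0$, and draw a secret $s$ uniformly from $\{\pm1\}^n$. Consider samples $(u,\langle u,s\rangle+e\bmod1)$, where $u$ is uniform on $[0,1)^n$ and $e$ is centered Gaussian with standard deviation $O(n^{-b})$. No polynomial-time algorithm distinguishes them from uniform samples.

### 6.1 Learners That Discard the Pairing

A *pooled learner* receives $N$ labeled originals $(x_i,y_i)$. It also receives $\alpha$ conditionally independent augmentations $(x_{i,j},y_i)$ of each original, as a single list in uniformly random order. It may treat the two lists differently. DA-ERM is a pooled learner for every choice of loss, model and data-independent regularizer.

**Theorem 6 (Superpolynomial separation; proof in Appendix B).** *Fix a sufficiently small $\eta>0$. Consider $\eta$-Massart halfspace problems in $\mathbb R^d$ in which $\mathbb E[y\mid x]$ takes four values, each with probability at least $1/8$. Let $x'$ be a fresh draw from the feature distribution, conditioned on having the same value of $\mathbb E[y\mid\cdot\,]$ as $x$.*

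*(i) With one augmentation per sample, Algorithm 1 attains excess risk $\epsilon$ in time $\operatorname{poly}(d,1/\epsilon)$ on every such problem.*

*(ii) Under Assumption 1, there is a constant $c>0$ such that, for $\alpha=O(\log d)$, no polynomial-time pooled learner attains excess risk $c$ with probability $2/3$ on every such problem.*

*(iii) If we allow any label-invariant augmentation that is $1$-expanding on the four level sets, then (i) still holds, and (ii) holds for every polynomially bounded $\alpha$.*

**Remark 3 (The gap comes from the pairing).** In (i) and (ii), each augmented example $(x',y)$ has exactly the law of $(x,y)$. DA-ERM therefore suffers from neither misspecified labels nor distribution shift.

### 6.2 Sharpness of the Label Frequency Threshold

**Theorem 7 (Hardness below the threshold; proof in Appendix C).** *Fix $\eta\in(0,1/2)$. Consider $\eta$-Massart halfspace problems in which each class is $\phi$-expanding and both labels have probability at least $\eta-O(d^{-1/2})$. Under Assumption 1, no algorithm attains excess risk $\epsilon$ on all such problems in time $\operatorname{poly}(d,1/\phi,1/\epsilon)$. This holds even if the algorithm can sample the augmentation itself.*

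By Corollary 3(iii), replacing $\eta-O(d^{-1/2})$ with $\eta+d^{-1/2}$ makes the problem solvable in polynomial time.

## 7 Discussion

Knowing which sample produced each augmentation can decide whether a learning problem is tractable. With this information, a weak learner suffices to enforce consistency, and expansion then leads to the Bayes classifier. Without it, even augmentations with exactly the right distribution can leave the problem hard.

**Limitations and future directions.** Our objective uses the label of each pair. The results do not show that gradient descent on the usual label-free penalty succeeds. For neural networks, they require a weak learner or a convex class of scores as in Remark 2. The lower bounds are conditional, and we have not optimized the polynomial dependence on $\gamma$ and $\xi$. A natural next step is to treat augmentations that change the class with constant probability.

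## Appendix A: Multi-class Classification

*Proof of Theorem 5.* Every class has probability at least $p=1/(\kappa K)$, and the hypothesis implies $\kappa\le1/\beta$. Set
$$\Delta=\frac{\min\{\epsilon,\beta p\}}{20K},\qquad \xi=\frac{(1-2\eta)\phi\Delta}{K},\qquad\theta=\lambda+2\beta .$$

**The procedure.** We maintain a partition of $\mathcal X$, starting with a single cell. For a cell $R$, let $P_R$ be the law of a triple conditioned on $x,x'\in R$. Estimate its label distribution within total variation $\beta/2$. Call $R$ *pure* if some label has estimated probability above $1-\theta$.

If $R$ is not pure, there is a set $S$ of labels whose estimated probability lies in $[\theta,1-\theta]$. If some label has estimated probability at least $\theta$, take that label. Otherwise, add labels until the total first reaches $\theta$; it is then below $2\theta\le1-\theta$.

Replace the label by the $\pm1$ indicator of $y\in S$. Under $P_R$, this is a binary $\eta$-Massart problem, and the base learner still has error at most $\lambda$. Run Algorithm 1, initialized as in Corollary 3, and split $R$ according to its output $h$. Under $P_R$,
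$$\tau(h)\le\phi\Delta/K,\qquad L(h)\le\lambda+\beta/2 .$$
Both constants have risk at least $\lambda+3\beta/2$. Hence $h(x)$ takes each value with $P_R$-probability at least $\beta$.

When all cells are pure, predict the dominant label in each.

**There are at most $K$ cells.** After at most $K$ splits, $x$ and $x'$ lie in different cells with probability at most $\phi\Delta$. By expansion, every cell $R$ differs from some union of classes $C(R)$ by probability at most $\Delta$. The unions belonging to different cells are disjoint, because $2\Delta<p$.

Suppose that $C(R)$ is nonempty, as it is for the initial cell. The events $\{x,x'\in R\}$ and $\{x\in C(R)\}$ differ by probability at most $2\Delta$. Thus $\mathbb P[x,x'\in R]\ge p/2$, so $P_R$ can be sampled efficiently. The two conditional laws also differ in total variation by at most $4\Delta/p\le\beta/2$.

Each child of $R$ has probability at least $\beta p/2>\Delta$, so its union of classes is nonempty too. A $K$-th split would produce $K+1$ disjoint nonempty unions, which is impossible.

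**Pure cells are labeled correctly.** Let $a$ be the dominant label of a pure cell $R$. If $C(R)$ contained a class other than $a$, then
$$\mathbb P[y\ne a\mid x\in C(R)]\ge\frac{1-\eta}{1+\kappa}\ge\lambda+4\beta .$$
The estimate of this probability would be at least $\lambda+3\beta>\theta$, contradicting purity. So $C(R)$ is exactly class $a$. The total error is at most $K\Delta\le\epsilon$. A union bound over the $O(K)$ estimates and runs completes the proof. ∎

## Appendix B: Lower Bound for Pooled Learners

*Proof of Theorem 6.* Assume $\eta\le1/20$, and take the four level sets as clusters.

**Upper bound.** Suppose that cluster $k$ has probability $p_k$, and that $h$ is positive on a fraction $a_k$ of it. Resampling gives
$$\tau(h)=\sum_k2p_ka_k(1-a_k)\ge\sum_kp_k\min\{a_k,1-a_k\},$$
so it is $1$-expanding. Every classifier in $\mathcal C\setminus\{h^*\}$ has risk at least $(1-\eta)/8\ge\eta+1/20$. Corollary 3(i), with the halfspace learner and $\lambda=\eta+1/40$, proves the upper bounds in (i) and (iii).

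**Removing the augmentations.** Suppose that a pooled learner as in (ii) exists. We first show how to learn from ordinary i.i.d. examples.

Call the pair (cluster, label) the *type* of an example. There are at most eight types. Let $\pi$ be their distribution, and $\hat\pi$ their empirical distribution among the $N$ originals.

Within a cluster, the label is independent of the point. Given the originals, the augmented list therefore has the law of $\alpha N$ i.i.d. examples, conditioned on their empirical type distribution being $\hat\pi$. By the method of types [22, Theorem 11.1.4], this conditioning event has probability at least
$$(\alpha N+1)^{-8}\exp\big(-\alpha N\,\mathrm{KL}(\hat\pi\|\pi)\big).$$
Also,
$$\mathbb E[N\,\mathrm{KL}(\hat\pi\|\pi)]\le\mathbb E[N\chi^2(\hat\pi\|\pi)]\le7,$$
so $N\,\mathrm{KL}(\hat\pi\|\pi)\le42$ with probability at least $5/6$.

If we give the learner two independent i.i.d. lists, it thus succeeds with probability at least
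$$\tfrac12(\alpha N+1)^{-8}e^{-42\alpha}.$$
This is inverse polynomial for $\alpha=O(\log d)$. Repetition and validation give a polynomial-time algorithm $\mathcal B$ that uses no augmentations and attains excess risk $2c$ with probability $0.99$.

**Embedding an arbitrary Massart problem.** Consider any $\eta$-Massart problem in $\mathbb R^d$, with target $\operatorname{sgn}(\langle w,x\rangle+w_0)$ and flip probabilities $\eta(x)$. Let $R(1),\dots,R(2^d)$ be independent and uniform on $[0,1]$. For each $R$, define a problem $D_R$ in $\mathbb R^{d+3}$ as follows.

- With probability $1/2$, draw $x$ and a uniform tag $r\in\{1,\dots,2^d\}$, and output $(x,1,r,0)$. Its flip probability is $\eta$ if $\eta R(r)<\eta(x)$, and zero otherwise.
- With probability $1/8$ each, output one of four *anchors* $(0,0,j,b)$, where $j\in\{0,1\}$ and $b\in\{\pm1\}$. Its class is $b$ and its flip probability is $j\eta$.

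Every $D_R$ belongs to the family in the theorem, with weight vector $(w,w_0,0,1)$. The output of $\mathcal B$ on $D_R$ therefore disagrees with the target on the tagged points with probability at most $4c/(1-2\eta)\le5c$. Whether a given hypothesis has this property does not depend on $R$.

Now average over $R$. As long as no tag repeats, the tagged examples are distributed exactly as original Massart examples with independent tags attached. A repeat among polynomially many samples has exponentially small probability. We can thus run $\mathcal B$ using the original problem alone.

Fixing a random tag in the output gives excess risk at most $50c$ with probability above $2/3$, by Markov's inequality. For $c=c_0/50$, this contradicts (H1) and proves (ii).

**Arbitrary $\alpha$.** For (iii), augment each point of $D_R$ to the anchor of its level set. This map is label-invariant. It is $1$-expanding, because $\tau(h)$ is the distance from $h$ to the classifier that labels each cluster as $h$ labels its anchor.

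Up to its random order, the augmented list is determined by the type counts of the originals. These can be guessed with probability at least $(N+1)^{-8}$. Repetition and validation again produce $\mathcal B$ for the problems $D_R$, and the rest of the proof is unchanged. ∎

## Appendix C: Hardness below the Threshold

*Proof of Theorem 7.* Let $n$ be large and $\Delta=n^{-2}$. We ignore changes of $e^{-\Omega(n^2)}$ in total variation per sample.

**Constructing the examples.** Take a sample $(u,v)$ from (H2), with $b=5$. Draw $\omega$ uniformly from $[n,2n]$. Then draw $g$ from $\mathcal N(0,I_n)$ conditioned on $\omega g\equiv u\pmod1$.

By Poisson summation, $\omega g\bmod 1$ is within $e^{-\Omega(n^2)}$ of uniform when $g$ is standard Gaussian. We may therefore treat our $g$ as standard Gaussian and independent of $\omega$.

Write $t=\langle s,g\rangle$. Since $s$ has integer entries, $v/\omega$ equals $t$ plus Gaussian noise, modulo $1/\omega$. Add further Gaussian noise so that the total noise $e$ has variance $n^{-8}$ for every $\omega$. We may treat $e$ as truncated to $[-\Delta/4,\Delta/4]$. We can now compute
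$$R=\operatorname{dist}(t+e,\ \omega^{-1}\mathbb Z).$$

Assign label $+1$ if $R\le\Delta$ and label $-1$ if $R\ge4\Delta$. Discard the sample otherwise. The feature and its augmentation are
$$x=gg^\top,\qquad x'=(g+\zeta)(g+\zeta)^\top,$$
where $\zeta$ is uniform on $[-r,r]^n$ and $r=\Delta/(4n)$. The dimension is $d=n^2$. Since $\zeta$ is symmetric, the augmentation can be sampled from $x$ alone.

**The noise is Massart.** Define
$$q_+(t)=\mathbb P[|t+e|\le\Delta],\qquad q_-(t)=\mathbb P[|t+e|\ge4\Delta].$$
These functions are supported on $|t|\le5\Delta/4$ and $|t|\ge15\Delta/4$, respectively.

If $|t|\le1/(8n)$, then $R=|t+e|$. The two labels are assigned with probabilities $q_+(t)$ and $q_-(t)$.

If $|t|>1/(8n)$, then, given $e$, the variable $\omega(t+e)$ is uniform on an interval of length at least $1/9$. The event $R<4\Delta$ requires it to be within $8/n$ of an integer. This has probability $O(1/n)$.

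The flip probability is therefore $O(1/n)$ everywhere, relative to the halfspace
$$h^*(x)=\operatorname{sgn}(4\Delta^2-s^\top xs).$$
The augmentation changes $t$ by at most $\Delta/4$, so it preserves the class.

**Each class expands.** On the positive class, $g$ has density proportional to $e^{-\|g\|^2/2}q_+(t)$. On the negative class, its density is within a constant factor of the one proportional to $e^{-\|g\|^2/2}q_-(t)$.

The features and the augmentation are invariant under $g\mapsto-g$, so we may restrict the negative class to $t>0$. Both $q_+$ and $q_-\mathbf 1\{t>0\}$ are log-concave, being convolutions of log-concave functions.

We use the Brascamp–Lieb inequality [23]. If the density of $\mu$ is the standard Gaussian density times a log-concave function, then $\operatorname{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$ for every Lipschitz $f$.

Given a classifier $h$, put
$$I(g)=\mathbf 1\{h(gg^\top)=1\},\qquad J(g)=\mathbb E_\zeta I(g+\zeta).$$
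Then $|I-J|$ is the probability of inconsistency at $g$, and $J$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt n/(2r)$.

Let $f$ be $2J-\frac12$, clipped to $[0,1]$. Then $(I-f)^2\le|I-f|\le2|I-J|$. The gradient of $f$ vanishes unless $J\in[\frac14,\frac34]$, in which case $|I-J|\ge\frac14$. Hence $\|\nabla f\|^2\le16\Lambda^2|I-J|$ almost everywhere. It follows that
$$\begin{aligned}
\min\{\mu(I=0),\mu(I=1)\}&\le2\operatorname{Var}_\mu I\\
&\le4\operatorname{Var}_\mu f+4\,\mathbb E_\mu(I-f)^2\\
&\le(64\Lambda^2+8)\,\mathbb E_\mu|I-J| .
\end{aligned}$$
A bounded change of density affects only the constant. Summing over the two classes gives $\phi=\Omega(\Lambda^{-2})=\Omega(n^{-7})$.

**The reduction.** Flip every label independently with probability $\eta-C/n$, for a large constant $C$. The problem is now $\eta$-Massart, and each label has probability at least $\eta-Cd^{-1/2}$.

The positive class has probability $\Theta(\Delta/\sqrt n)=\Theta(n^{-5/2})$. A hypothesis with excess risk $\epsilon=n^{-3}$ therefore beats both constant predictors by $\Omega(n^{-5/2})$.

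If the samples $(u,v)$ are uniform instead, the same construction makes $y$ independent of $x$. No hypothesis then beats both constants. Polynomially many validation samples distinguish the two cases. A polynomial-time learner would therefore contradict (H2). ∎
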